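# Learning to Filter Observable Systems Reduces to Learning One Bayes Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive State Inference Machines (PSIM) train a filter by supervised regression, without fitting a model. Their finite-sample bounds refer to states that the learner itself produces, and allow the error against the Bayes filter to grow exponentially with time. We give a reduction from filtering to regression with polynomial cost. It applies to time-invariant latent state models, on arbitrary state and observation spaces, that are *observable*: for every prior, the mean of $d$ known features of the next few observations determines the law of the future, with a given Lipschitz constant. Such models have rank at most $d$. For them, any black-box learner for a single Bayes update yields a recurrent filter that tracks the Bayes filter for $T$ steps, after $\tilde O(Td^2)$ calls. Such a learner is also necessary if filtering is to be learned from every prior. We assume no likelihood model, no mixing and no conditioning of the transitions. The reduction also attains small average error online, on a single long trajectory.

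## 1. Introduction

A filter turns a stream of observations into a running prediction of the future. The usual way to build one is to fit a latent state space model and apply Bayes' rule in it. This asks for much more than a filter. With images or other rich sensor data, the observation density can be far harder to learn than the update it serves. Moreover, likelihood maximization is non-convex, and spectral methods need well-conditioned moment matrices.

Sun et al. (2016) proposed to skip the model. Their PSIM represents a belief by its *predictive state*, the expected features of the next $k$ observations. It regresses future features on its own current state and the latest observation. The aim was a reduction: a supervised learner that can fit the update should suffice to learn the filter.

Sun et al. proved consistency with infinite data. Their finite-sample bounds compare hypotheses on the learner's own states, which does not control the distance to the Bayes filter. For example, let the observations be independent fair signs, and let the only hypothesis double the state and clip it to $[-1,1]$. This hypothesis is exact at the true state $0$. Started from the mean of an odd number $M$ of samples, it has error $1$ after $\lceil\log_2M\rceil$ steps.

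There are two obstacles to an efficient reduction. Once the states are inexact, the regression problems are misspecified, and errors can multiply at every step. Also, the data say little about the update in directions that the true state rarely takes, and identifying those directions seems to require the filter.

Our method never passes an estimated state to the learner. It reweights trajectories by functions of their past, called *instruments*, so that every regression problem is exactly a one-step filtering problem. The learned updates are joined by least squares along the trajectory. If they fit together badly, the residual supplies a new instrument.

We make three contributions, all for observable time-invariant systems (Definition 3.1):

1. We reduce learning the Bayes filter over $T$ steps to learning one Bayes update, at polynomial cost and for arbitrary observation spaces (Theorem 4.1).
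2. We conclude that the two problems are equivalent when both must be solved for every prior (Corollary 4.2).
3. We extend the reduction to online filtering of one trajectory, without mixing, ergodicity or a stationary start (Theorem 4.3).

## 2. Related Work

Langford et al. (2009) and Sun et al. (2016) reduce filtering to supervised learning, and recover the true filter when every learning problem is solved exactly. Downey et al. (2017) and Kumar & Isola (2026) develop related training methods. We know of no earlier polynomial bound against the Bayes filter for a black-box reduction under observability alone.

Spectral learning (Hsu et al., 2012) and two-stage regression (Hefny et al., 2015) estimate the observable operators of Jaeger (2000). We take the use of instruments from Hefny et al. In those methods the instruments are given and must be strong, whereas ours are found by the algorithm. Under observability alone, the published algorithms that we know take quasi-polynomial time and treat finite alphabets (Golowich et al., 2022; 2023). Without observability, filtering can encode noisy parity (Mossel & Roch, 2005).

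Conditional queries permit polynomial-time learning of low-rank sequence models (Kakade et al., 2023; Liu & Moitra, 2024). For models of low logit rank, Golowich et al. (2025) use logit queries, solve a convex program over the whole prefix, and grow a spanning set under an elliptical potential. We borrow the last two ideas. Our setting has neither queries nor likelihoods, and Lemmas A.2 and A.5 replace them.

Lemma A.1 is a form of the operator stability used in partially observable reinforcement learning (Chen et al., 2023). Rohatgi & Foster (2025) ask which supervised oracles are necessary and sufficient for reinforcement learning. Our single-trajectory proof uses the short-memory argument of Sharan et al. (2018) and a chain-rule de Finetti argument in the style of Brandão & Harrow (2013).

## 3. Preliminaries

### 3.1. Latent States and Predictive States

The latent states $s_t$ form a time-invariant Markov chain, and each $s_t$ emits $x_t\in\mathcal X$ through a fixed kernel. Both spaces are standard Borel. Write $h_t=x_{1:t}$ and $f_t=x_{t:t+k-1}$.

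Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_1$ is the total variation norm of a signed measure. Let $\mathbf e=(1,0,\dots,0)^\top\in\mathbb R^d$. A known feature map $\phi$ takes values in
$$\mathcal M=\{v\in\mathbb R^d:\ \mathbf e^\top v=1,\ \|v-\mathbf e\|\le1\}.$$
Any bounded features have this form after scaling and adding a constant coordinate. The Bayes filter computes the predictive state $m_t=\mathbb E[\phi(f_t)\mid h_{t-1}]$.

For a prior $\pi$ on $s_1$, let $P_\pi$ be the law of $(x_1,x_2,\dots)$ and let $\Phi\pi=\mathbb E_\pi\phi(f_1)$.

**Definition 3.1.** The system is *$\kappa$-observable*, with $\kappa\ge1$, if $\|P_\pi-P_{\pi'}\|_1\le\kappa\|\Phi\pi-\Phi\pi'\|$ for all priors $\pi,\pi'$.

This quantifies the PSIM assumption that predictive states determine beliefs. If $\Phi\pi$ determines $P_\pi$ for all priors, the map between them is linear on a finite-dimensional space, so some finite $\kappa$ works. Requiring this for *all* priors is a restriction. It bounds the rank of the process by $d$, and so excludes the Kalman filter, whose features suffice only for Gaussian beliefs.

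### 3.2. One-Step Learners

**Definition 3.2.** A *one-step learner* for the system is given $\delta,\eta>0$ and independent copies of $x_{1:k+1}$ drawn under an arbitrary unknown prior. With probability at least $1-\eta$, it returns a function $g$ with
$$\mathbb E\big\|g(x_1)-\mathbb E[\phi(f_2)\mid x_1]\big\|\le\delta.$$
Its *cost* bounds its sample size, its running time and the time to evaluate $g$.

This is well-specified regression of $\phi(f_2)$ on $x_1$. If $F^*$ is the true PSIM update, the target is $F^*(m,\cdot)$ at one fixed $m$. The output need not be continuous or belong to any particular class. We count real arithmetic operations and evaluations of $\phi$ at unit cost.

## 4. Instrumented Inference Machines

For a horizon $T$ and accuracy $\epsilon\le1/2$, set
$$K=6d\kappa,\quad H=\frac{110dKT^3}{\epsilon},\quad \lambda=\frac{\epsilon}{1500T^3H^6},\quad N=\Big\lceil6d\log_2\frac1\lambda\Big\rceil,\quad\sigma=\frac{\lambda}{200NK}.$$
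Let $\mu_t$ be the law of $x_t$, and let $\mu_{r:t}=\mu_r\otimes\dots\otimes\mu_t$.

### 4.1. From One-Step Filters to Operators

An *instrument* at time $t$ is a function $w(h_{t-1})\in[-1,1]$. Define
$$a(w)=\mathbb E[w\,\phi(f_t)],\qquad G_w(x)=\mathbb E[w\,\phi(f_{t+1})\mid x_t=x],\qquad\rho_w=\mathbf e^\top G_w.$$
By Lemma A.1, $G_w(x)=B_t(x)a(w)$ for a matrix $B_t(x)$, the unnormalized Bayes update. The learner does not provide $G_w$, because $G_w$ contains likelihood information.

To get at it, draw a trajectory, keep it with probability $(2+w)/3$, and pass $x_{t:t+k}$ to the learner. The kept samples come from the same system under a different prior. Their regression function is
$$F^w=\frac{2F^0+G_w}{2+\rho_w},\qquad F^0(x)=\mathbb E[\phi(f_{t+1})\mid x_t=x].\tag{1}$$
Put $\ell_w=\|F^w-F^0\|$ and $L_w=\ell_w+\ell_{-w}$. When $L_w>0$, Eq. 1 gives
$$\rho_w=2(\ell_{-w}-\ell_w)/L_w.\tag{2}$$
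So the filters reveal the likelihood information whenever the updated state depends on the prior. When it does not, we can discard the past.

Given instruments $w_1,\dots,w_n$ at time $t$, call the learner for $w=0$ and for every $w=(\pm w_i\pm w_l)/2$. Project its outputs onto $\mathcal M$. Hats denote the resulting plug-in estimates, with $0/0=0$. At an observation $x$, proceed as follows.

- Choose $l$ to maximize $\hat L_{w_l}(x)$. If the maximum is below $\sigma$, or $n=0$, call $x$ a *reset*. Let $R_t$ be the set of resets.
- Otherwise, for each $i$, take $v=(w_i\pm w_l)/2$ with the sign that maximizes $\hat L_v(x)$. Let $\varrho_i$ be $2\hat\rho_v\mp\hat\rho_{w_l}$, clipped to $[-1,1]$. Let $\hat G(x)$ have columns $(2+\varrho_i)\hat F^{w_i}-2\hat F^0$.

Set $\hat G=0$ on $R_t$. Let $A_t$ have the sample means $\hat a(w_i)$ as columns, and define
$$\Sigma_t=A_tA_t^\top+\lambda^2I,\qquad\hat B_t(x)=\hat G(x)A_t^\top\Sigma_t^{-1},\qquad\Lambda_t^\top\Lambda_t=\lambda^2\Sigma_t^{-1},\tag{3}$$
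where $\Lambda_t$ is a Cholesky factor. The quantity $\|\Lambda_tv\|$ measures the part of $v$ that the instruments fail to cover.

### 4.2. Propagation by Least Squares

Products of the matrices $\hat B_t$ can be unstable. We therefore look for a state sequence that nearly obeys them and stays in the covered directions.

Call $x_{r:t}$ a *run* if $x_j\notin R_j$ for $r<j\le t$. Take a run, weights $\omega_r,\dots,\omega_t>0$ and $\omega_{t+1}\ge0$, and vectors $b=(b_{r+1},\dots,b_{t+1})$. Let $\operatorname{res}(b)$ stack the blocks
$$\omega_r\big(b_{r+1}-\hat F_r^0(x_r)\big),\qquad\omega_j\big(b_{j+1}-\hat B_j(x_j)b_j\big)\ \ (r<j\le t),\qquad\omega_j\Lambda_jb_j\ \ (r<j\le t+1).\tag{4}$$
The first two families of blocks form an invertible triangular system, so $\|\operatorname{res}(b)\|$ has a unique minimizer. Let $J$ denote the minimum.

The deployed filter solves this problem recursively, by the usual Kalman recursion for least squares. Its state is a vector $\hat m_t$ and a $d\times d$ matrix $S_t$:
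$$\begin{gathered}U_t=(I+S_t\Lambda_t^\top\Lambda_t)^{-1},\qquad v_t=\hat B_t(x_t)U_t\hat m_t,\qquad c_t=\mathbf e^\top v_t,\\ \hat m_{t+1}=v_t/c_t,\qquad S_{t+1}=\big(I+\hat B_t(x_t)U_tS_t\hat B_t(x_t)^\top\big)/c_t^2.\end{gathered}\tag{5}$$
If $x_t\in R_t$ or $c_t\le0$, it instead sets $\hat m_{t+1}=\hat F_t^0(x_t)$ and $S_{t+1}=I$. Time $1$ has no instruments, so $x_1$ is always a reset. The filter reports the projection of $\hat m_t$ onto $\mathcal M$, which can only reduce the error.

### 4.3. Learning Filters from Independent Trajectories

Training uses Eq. 4 with weights that depend on *later* observations. For $m\in\mathcal M$, let $g_j(x,m)=\max\{0,\mathbf e^\top\hat B_j(x)m\}$. Let $\hat Z_j(m)$ be its mean over a sample from $\mu_j$, and put
$$q_j(x\mid m)=\frac1T+\frac{g_j(x,m)}{\max\{1,\hat Z_j(m)\}}.$$
By recursion on the length of $x_{r:t}$, define two quantities.

- $Q_{r:t}=\prod_{j=r+1}^tq_j(x_j\mid\tilde m_{r:j-1})$, with empty products equal to $1$.
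- $\tilde m_{r:t}$ is the projection onto $\mathcal M$ of $b_{t+1}/\mathbf e^\top b_{t+1}$, where $b$ minimizes Eq. 4 with $\omega_j=Q_{j+1:t}$. If $x_{r:t}$ is not a run, or $\mathbf e^\top b_{t+1}\le0$, it is $\mathbf e$.

Computing these takes $O(T^2)$ least squares problems, one per substring. Let $J_{r:t}$ be the minimum under these weights, and let $u(x_{r:t})=\operatorname{res}(b)/J_{r:t}$ be the unit residual. Set both to zero if $x_{r:t}$ is not a run or the minimum is zero.

A *continuation* $x'_{j:t}$ is drawn as follows. Its first two entries are independent, with laws $\mu_j$ and $\mu_{j+1}$. Each later $x_i'$ has law proportional to $q_i(\cdot\mid\tilde m_{j+1:i-1})\,\mu_i$, where $\tilde m$ is computed on $x'$. This is done by rejection sampling from data. Call the resulting law $\Pi_{j,t}$. For $j=t+1$ the continuation is empty.

Once the continuation is fixed, each coordinate of
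$$x_{r:j-1}\longmapsto u(x_{r:j-1},x'_{j:t})$$
is an instrument at time $j$. The *candidates* are the at most $2d$ coordinates in the blocks weighted by $\omega_j$.

> **Algorithm 1: Instrument Aggregation**
>
> 1. **Input:** independent trajectories $x_{1:T+k}$, a one-step learner, and $\kappa,\epsilon,\eta$. Start with no instruments. Use fresh trajectories for every estimate.
> 2. For each $t\le T$, build $\hat F_t^0,R_t,\hat B_t,\Lambda_t,\hat Z_t$. Call the learner at accuracy $\sigma^2/(15N^2)$, reusing earlier calls.
> 3. For all $1\le r<j\le t+1\le T$, draw $\lceil(N/\lambda^2)\log(10T^4N/\eta)\rceil$ continuations from $\Pi_{j,t}$. Estimate $a(w)$ to accuracy $\sigma$ for every candidate $w$.
> 4. If some candidate at a time $j$ has $\|\Lambda_j\hat a(w)\|\ge\lambda$, add one such candidate to the instruments at time $j$, with its estimate, and go to line 2.
> 5. **Return** the filter in Eq. 5.

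**Theorem 4.1.** *Let the system be $\kappa$-observable and have a one-step learner. For every prior, horizon $T$ and $\epsilon,\eta\in(0,1/2]$, with probability at least $1-\eta$, Algorithm 1 returns a filter that satisfies, on a fresh trajectory,*
$$\mathbb P\Big(\max_{2\le t\le T+1}\|\hat m_t-m_t\|>\epsilon\Big)\le\epsilon.$$
*It makes $O(Td^2\log^2(d\kappa T/\epsilon))$ calls to the learner, each with accuracy $1/\mathrm{poly}(d,\kappa,T,1/\epsilon)$ and failure probability $\eta/\mathrm{poly}(d,\kappa,T,1/\epsilon)$. Its sample size and running time are polynomial in $d,\kappa,k,T,1/\epsilon,\log(1/\eta)$ and the cost of one call.*

The appendix contains the proofs. The observation space enters only through the learner's cost. Since Definition 3.2 is the case $T=1$ of the filtering problem, the reduction has a converse.

**Corollary 4.2.** *Fix a family of $\kappa$-observable systems. Let "polynomial" allow polynomial dependence on $d,\kappa,k$, the inverse accuracy, the inverse failure probability and any size parameter of the family. The following are equivalent:*

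1. *The family has a one-step learner of polynomial cost.*
2. *Some algorithm meets the error guarantee of Theorem 4.1 for every system in the family, every prior and every $T$, at a cost that is also polynomial in $T$.*

*Proof.* Theorem 4.1 gives one direction. For the other, take $T=1$ and project the output onto $\mathcal M$. The expected error is then at most $3\epsilon$. ∎

### 4.4. Learning Filters from a Single Trajectory

Often there is only one long trajectory. Without mixing, the system may enter a new regime at any time, so we retrain at regular intervals.

> **Algorithm 2: Online Instrument Aggregation**
>
> 1. **Input:** one trajectory of known length $T$, and parameters $W,E,\gamma$ from Appendix B.
> 2. Divide time into $E$ epochs, each of $\lfloor T/(EW)\rfloor$ blocks of length $W$.
> 3. At the start of each epoch after the first, run Algorithm 1 with horizon $W-k$, accuracy $\gamma$ and failure probability $\gamma$. As its trajectories, use past blocks drawn uniformly with replacement.
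> 4. During the epoch, run the returned filter afresh on each block. Output $\mathbf e$ whenever no prediction is defined.

**Theorem 4.3.** *Let the system be $\kappa$-observable and have a one-step learner. For $\epsilon\in(0,1/2]$, there is $T_0$ such that, for every prior and every $T\ge T_0$, Algorithm 2 satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\hat m_t-m_t\|^2\le\epsilon.$$
*The learner is called with accuracy and failure probability $1/\mathrm{poly}(d,\kappa,k,1/\epsilon)$. The threshold $T_0$ and the total training time are polynomial in $d,\kappa,k,1/\epsilon$ and the cost of one call. Neither depends on $T$.*

Each $\hat m_t$ uses only $h_{t-1}$ and internal randomness. The left side is therefore the excess of the PSIM filtering loss over that of the Bayes filter.

## 5. Case Studies

**Kernel regression.** Suppose that, for every prior, each coordinate of the one-step update has norm at most $C$ in a known reproducing kernel Hilbert space with kernel bounded by $1$. Kernel ridge regression is then a one-step learner with cost polynomial in $d,C,1/\delta,1/\eta$, counting kernel evaluations. Both theorems give polynomial-time algorithms with no further dependence on the dimension of the observations.

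**Finite alphabets.** Averaging the labels for each symbol is a one-step learner. Suppose the $k$-step observation matrix of a hidden Markov model satisfies $\|O_k(\pi-\pi')\|_1\ge\alpha\|\pi-\pi'\|_1$. Indicator features give $d=|\mathcal X|^k+1$ and $\kappa\le\sqrt d/\alpha$. Theorem 4.3 then learns to filter from one trajectory of length $\mathrm{poly}(|\mathcal X|^k,k,1/\alpha,1/\epsilon)$, for any transition matrix.

**A system whose operators cannot be learned.** Let $s_t=(\xi_{t-1},\xi_t)$ for independent fair signs $\xi_t$. The observation contains $\xi_t$, a noisy copy of $\xi_{t-1}$, and a uniform string from one half of an unknown balanced partition of $\{0,1\}^n$. The half is selected by $\xi_{t-1}$. Indicators of the first two components make the system observable, and the Bayes update depends only on $\xi_t$. Yet estimating $\rho_w$ for $w=\xi_{t-1}$ means learning the partition, which takes exponentially many samples. A black-box reduction therefore cannot simply recover all the operators. This is why we need resets.

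## 6. Conclusion

For observable latent state models, a learner for one Bayes update suffices to learn the Bayes filter at polynomial cost, from independent trajectories or from a single one. This establishes the reduction that motivated PSIM in the well-specified, finite-rank setting. We have not proved an agnostic guarantee. The exponents in our bounds are large, and the filter carries a $d\times d$ matrix in addition to the predictive state.

## A. Proof of Theorem 4.1

### A.1. Observable Operators

Extend $P$ and $\Phi$ linearly to finite signed measures $\nu$. The mass of $\nu$ is $c=\mathbf e^\top\Phi\nu$. For any prior $\pi$, the measure $\nu-c\pi$ is a multiple of a difference of two priors. Hence
$$\|P_\nu\|_1\le|c|+\kappa\big(\|\Phi\nu\|+\sqrt2|c|\big)\le4\kappa\|\Phi\nu\|.\tag{6}$$
In particular, $P_\nu$ depends only on $v=\Phi\nu$, and we also write it as $P_v$.

**Lemma A.1.** *Let $\bar m_r=\mathbb E\phi(f_r)$. There are matrix functions $B_t$ whose products $B_{r:t}=B_t(x_t)\cdots B_r(x_r)$ satisfy, for every bounded $w$,*
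$$\mathbb E[w(x_{r:t})\phi(f_{t+1})]=\int w\,B_{r:t}\bar m_r\,d\mu_{r:t},\qquad\int\|B_{r:t}\|\,d\mu_{r:t}\le K.$$

*Proof.* Let $V$ be the range of $\Phi$. Define a matrix-valued measure by $\mathbf B(C)v=\int1_C(x_1)\phi(f_2)\,dP_v$ on $V$, and by zero on $V^\perp$. Then $\mathbf B(C)\Phi\nu=\Phi\nu_C$, where $\nu_C$ is the signed law of $s_2$ on $\{x_1\in C\}$. Iterating gives
$$\mathbf B(C_n)\cdots\mathbf B(C_1)v=\int\prod_i1_{C_i}(x_i)\,\phi(f_{n+1})\,dP_v\qquad(v\in V).$$
Let $B_0$ be the density of $\mathbf B$ with respect to a finite dominating measure $\mu_0$. Then $B_0(x_n)\cdots B_0(x_1)v$ is the density of the vector measure on the right. By Eq. 6, its norm integrates to at most $4\sqrt2\kappa\|v\|$. Summing over an orthonormal basis of $V$ bounds the integral of the operator norm by $K$.

Finally, divide $B_0$ by $d\mu_t/d\mu_0$ where that density is positive, and set $B_t=0$ elsewhere. Almost surely $x_t$ lies in the former set, so both claims follow. ∎

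Write
$$p_{r:t}=\mathbf e^\top B_{r:t}\bar m_r,\qquad m_{r:t}=\mathbb E[\phi(f_{t+1})\mid x_{r:t}].$$
The lemma shows that $p_{r:t}$ is the density of $x_{r:t}$, and that $B_{r:t}\bar m_r=p_{r:t}m_{r:t}$. It also gives $p_{t:t}=1$, $F_t^0=B_t\bar m_t$ and $G_w=B_ta(w)$. Note that $m_{1:t}=m_{t+1}$. For empty strings, take $B=I$ and $p=1$. We ignore null sets throughout.

We will use two elementary facts.

*Normalization.* If $m\in\mathcal M$, $p>0$ and $\|b-pm\|\le\alpha p$ with $\alpha\le1/2$, then
$$\mathbf e^\top b\in[p/2,3p/2],\qquad\|b/\mathbf e^\top b-m\|\le2(1+\sqrt2)\alpha\le5\alpha.\tag{7}$$

*Determinant bound.* Let $\lambda\le1/3$. Suppose $a_1,\dots,a_n$ have norm at most $\sqrt2$ and satisfy $a_i^\top(\lambda^2I+\sum_{l<i}a_la_l^\top)^{-1}a_i\ge1$. Each vector at least doubles the determinant, so $y=n/d$ obeys $2^y\le1+2y/\lambda^2$. Since $y\le2^{y/2}$ for $y\ge4$, this gives
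$$n\le6d\log_2(1/\lambda).\tag{8}$$

### A.2. Cost and Sampling Errors

By Eq. 8, each time receives at most $N$ instruments, whatever the data. So there are at most $TN+1$ rounds and $T(4N^2+1)$ calls.

An instrument is evaluated from the hypotheses and matrices of the round that produced it. These do not invoke earlier instruments, so evaluation takes polynomial time.

The columns of $\hat G$ have norm at most $8$, so $\|\hat B_t\|\le8\sqrt N/\lambda$. Thus $q_j$ lies between $1/T$ and a polynomial, and rejection sampling is efficient. We cap every rejection loop and return the constant filter $\mathbf e$ if a cap is reached.

Let $\varepsilon_t(x)$ be the largest error $\|\hat F_t^w(x)-F_t^w(x)\|$ over the calls at time $t$. Call a continuation *exposing* if one of its candidates has $\|\Lambda_ja(w)\|>2\lambda$. With polynomial sample sizes and caps, with probability at least $1-\eta$, no cap is reached and the following hold in the last round.

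- **(S1)** $\int\varepsilon_t\,d\mu_t\le\sigma^2$. Indeed, there are at most $5N^2$ calls at time $t$, and each input law is at least $\mu_t/3$.
- **(S2)** Every $\hat a(w)$ is within $\sigma$ of $a(w)$, by Hoeffding's inequality.
- **(S3)** $|\hat Z_j(m)-\int g_j(x,m)\,d\mu_j|\le1/T$ for all $m\in\mathcal M$. This follows from Hoeffding's inequality on a net, since $g_j$ has polynomial range and Lipschitz constant.
- **(S4)** For each $(r,j,t)$, exposing continuations have $\Pi_{j,t}$-probability at most $\lambda^2/N$. Otherwise line 3 would draw one, except with probability $\eta/(10T^4N)$. By (S2) and $\|\Lambda_j\|\le1$, line 4 would then continue.

Fresh samples justify the union bound over adaptive rounds. From now on, fix a last round satisfying (S1)–(S4).

### A.3. The Estimated Operators

**Lemma A.2.** *Fix $t$ and $x$, and write $\varepsilon=\varepsilon_t(x)$ and $D_w=G_w-\rho_wF^0$. If $x\in R_t$, then $\|D_{w_i}\|\le\sigma+4\varepsilon$ for all $i$. Otherwise, column $i$ of $\hat G$ is within $200\varepsilon/\sigma$ of $G_{w_i}$.*

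*Proof.* By Eq. 1, $F^w-F^0=D_w/(2+\rho_w)$. Both $D_w$ and $\rho_w$ are linear in $w$, and $|\rho_w|\le1$. This proves Eq. 2 and
$$\|D_w\|\le L_w\le\tfrac43\|D_w\|.$$
Since $|\hat L_w-L_w|\le4\varepsilon$, the first claim follows.

Now let $x\notin R_t$. Because $G_{w_i}=(2+\rho_{w_i})F^{w_i}-2F^0$, the column error is at most $\sqrt2|\varrho_i-\rho_{w_i}|+5\varepsilon$. If $\varepsilon>\sigma/40$, the bound $|\varrho_i-\rho_{w_i}|\le2$ suffices.

Otherwise, $\|D_{w_l}\|\ge\frac34(\sigma-4\varepsilon)\ge\frac23\sigma$. The two choices of $v$ differ by $w_l$, so one of them has $\|D_v\|\ge\sigma/3$. Hence the selected $v$ has $\hat L_v\ge\sigma/3-4\varepsilon\ge\sigma/5$.

The ratio $(\ell_{-w}-\ell_w)/L_w$ has absolute value at most $1/2$. Its numerator and denominator are each estimated within $4\varepsilon$. Therefore $|\hat\rho_w-\rho_w|\le12\varepsilon/\hat L_w$. It follows that $|\varrho_i-\rho_{w_i}|\le(120+12)\varepsilon/\sigma$, which gives the claim. ∎

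**Lemma A.3.** *There is a function $\beta_t\ge\|B_t\|$ with $\int\beta_t\,d\mu_t\le4K$ such that, for all $v$,*
$$\begin{aligned}\|(B_t(x)-\hat B_t(x))v\|&\le\beta_t(x)\|\Lambda_tv\|&&(x\notin R_t),\\ \|(I-F_t^0(x)\mathbf e^\top)B_t(x)v\|&\le\beta_t(x)\|\Lambda_tv\|&&(x\in R_t).\end{aligned}$$

*Proof.* Drop the subscript $t$. With $c=A^\top\Sigma^{-1}v$, we have
$$v=Ac+\Lambda^\top\Lambda v,\qquad\|c\|\le\|\Lambda v\|/\lambda,\qquad\|\Lambda^\top\Lambda v\|\le\|\Lambda v\|.\tag{9}$$
Also $\hat Bv=\hat Gc$ and $\|I-F^0\mathbf e^\top\|\le3$. So we may take
$$\beta=\begin{cases}\|BA-\hat G\|/\lambda+\|B\|&\text{off }R,\\ \|(I-F^0\mathbf e^\top)BA\|/\lambda+3\|B\|&\text{on }R.\end{cases}$$
Lemma A.2, (S1) and (S2) bound the integrals of the two numerators by $\sqrt N\sigma(K+200)$ and $\sqrt N\sigma(3K+5)$. Both are at most $\lambda$. Thus $\int\beta\le2+3K\le4K$. ∎

### A.4. The Least Squares Residual

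On a run $x_{r:t}$, let $b_j^*=B_{r:j-1}\bar m_r=p_{r:j-1}m_{r:j-1}$ be the true unnormalized states. The next lemma propagates errors through the true operators only.

**Lemma A.4.** *For any weights, the minimizer of Eq. 4 satisfies*
$$\|b_{t+1}-b^*_{t+1}\|\le\|B_{r+1:t}\|\,\varepsilon_r(x_r)+J\sum_{j=r}^t\frac{(1+\beta_j(x_j))\|B_{j+1:t}\|}{\omega_j}.$$

*Proof.* Telescoping gives
$$b_{t+1}-b_{t+1}^*=B_{r+1:t}(b_{r+1}-F_r^0)+\sum_{j=r+1}^tB_{j+1:t}(b_{j+1}-B_jb_j).$$
Each block of $\operatorname{res}(b)$ has norm at most $J$. Hence $\|b_{r+1}-F_r^0\|\le\varepsilon_r+J/\omega_r$. By Lemma A.3, $\|b_{j+1}-B_jb_j\|\le(1+\beta_j)J/\omega_j$. ∎

We do not yet know that the true states are covered, so we cannot bound $J$ by $\|\operatorname{res}(b^*)\|$. The next lemma needs only the coverage of their averages against the candidates.

**Lemma A.5.** *For $r\le t<T$, the training residual satisfies $\int J_{r:t}\,d\mu_{r:t}\le100dKT\lambda$.*

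*Proof.* By (S3), $\int q_i(x\mid m)\,d\mu_i\le1+2/T$ for every $m$. Since $(1+2/T)^T<8$,
$$Q_{j+1:t}\,d\mu_{j:t}\le8\,d\Pi_{j,t}.\tag{10}$$
The optimal residual is orthogonal to $\operatorname{res}(b^*)-\operatorname{res}(b)$. Therefore
$$J_{r:t}=\langle u,\operatorname{res}(b^*)\rangle.$$
This also holds off runs, where both sides vanish. We integrate it block by block. The first block contributes at most $\int Q_{r+1:t}\,\varepsilon_r\,d\mu_{r:t}\le8\sigma^2\le\lambda$.

Fix $j\in(r,t+1]$. The blocks weighted by $\omega_j$ contribute
$$Q_{j+1:t}\sum_iu_i(x_{r:t})\,\zeta_i^\top b_j^*.$$
Here $\zeta_i^\top$ ranges over the rows of $\Lambda_j$ and, if $j\le t$, those of $(B_j-\hat B_j)(x_j)$. In the latter case only $x_j\notin R_j$ matters.

Neither $Q_{j+1:t}$ nor $\zeta_i$ depends on $x_{r:j-1}$. By Lemma A.1, integrating out those variables gives exactly
$$Q_{j+1:t}\sum_i\zeta_i^\top a(w_i),$$
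where the $w_i$ are the candidates of the continuation $x_{j:t}$.

If that continuation is not exposing, Lemma A.3 bounds the sum by $2d\lambda(1+\beta_j(x_j))$, or by $2d\lambda$ when $j=t+1$. Since $Q_{j+1:t}$ does not depend on $x_j$, these continuations contribute at most $80dK\lambda$.

For the other continuations, note that every candidate satisfies $\|a(w)\|\le\sqrt2$ and
$$\|B_j(x_j)a(w)\|\le\sqrt2\int p_{r:j}\,d\mu_{r:j-1}=\sqrt2.$$
Together with $\|\hat B_j\|\le8\sqrt N/\lambda$, this bounds the sum by $15d\sqrt N/\lambda$. By Eq. 10 and (S4), exposing continuations contribute at most $120d\lambda\le20dK\lambda$.

There are at most $T-1$ values of $j$, which proves the lemma. ∎

### A.5. Typical Trajectories

Call a trajectory *typical* if the following hold for all $1\le r\le j\le t\le T$:

- **(E1)** $1+\beta_t(x_t)\le H$.
- **(E2)** $\|B_{j:t}\|\le Hp_{j:t}$.
- **(E3)** $\|B_{r+1:t}\|\,\varepsilon_r(x_r)\le H\lambda p_{r:t}$.
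- **(E4)** $p_{r:j-1}\|B_{j+1:t}\|\le Hp_{r:t}$.
- **(E5)** $J_{r:t}\le H\lambda p_{r:t}$, if $t<T$.

For $g\ge0$, we have $\mathbb P(g(x_{r:t})>c\,p_{r:t})\le c^{-1}\int g\,d\mu_{r:t}$. Apply this with Lemmas A.1, A.3 and A.5 and with (S1). A trajectory is atypical with probability at most $110dKT^3/H=\epsilon$.

Fix a typical trajectory, and put
$$\theta=50TH^3\lambda=\epsilon/(30T^2H^3).$$
Then $12K\theta\le3H\theta\le1/T$.

**Lemma A.6.** *Every run $x_{r:t}$ with $t<T$ has $\|\tilde m_{r:t}-m_{r:t}\|\le\theta$ and $\|\Lambda_{t+1}m_{r:t}\|\le\theta$.*

*Proof.* We induct on the length of the run. First we show that $Q_{j+1:t}\ge p_{j+1:t}/8$ for $r\le j\le t$. This is immediate when $j\ge t-1$, which covers the base case.

For $j+2\le i\le t$, the induction hypothesis applies to $m=m_{j+1:i-1}$ and $\tilde m=\tilde m_{j+1:i-1}$. The conditional density of $x_i$ given $x_{j+1:i-1}$ is $\psi(x)=\mathbf e^\top B_i(x)m$. For $x\notin R_i$, Lemma A.3 gives
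$$|g_i(x,\tilde m)-\psi(x)|\le\beta_i(x)\|\Lambda_i\tilde m\|+\|B_i(x)\|\theta\le3\beta_i(x)\theta.$$
On $R_i$, $g_i$ vanishes. Thus $\int g_i\,d\mu_i\le1+12K\theta$, and (S3) gives $\hat Z_i(\tilde m)\le1+2/T$.

At the observed $x_i$, (E1) gives $g_i+1/T\ge\psi$. Hence $q_i\ge\psi/(1+2/T)$. Multiplying over $i$ proves the bound on $Q_{j+1:t}$.

Lemma A.4 with (E1), (E2), (E3) and (E5) now gives
$$\|b_{t+1}-p_{r:t}m_{r:t}\|\le(H\lambda+8TH^3\lambda)\,p_{r:t}\le9TH^3\lambda\,p_{r:t}.$$
Eq. 7 yields the first claim. Since $\omega_{t+1}=1$, we also have $\|\Lambda_{t+1}b_{t+1}\|\le J_{r:t}\le H\lambda p_{r:t}$. The second claim follows by the triangle inequality. ∎

### A.6. The Deployed Filter

*Discarding the past at a reset.* Let $r<j\le t$, where $r$ and $j$ are consecutive reset times. Then $x_{r:j-1}$ is a run. Splitting $B_jb_j^*$ along $F_j^0$ gives
$$p_{r:t}m_{r:t}=p_{r:j}\,p_{j:t}\,m_{j:t}+B_{j+1:t}(I-F_j^0\mathbf e^\top)B_jb_j^*.$$
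By Lemmas A.3 and A.6, (E1) and (E4), the last term has norm at most $H^2\theta p_{r:t}$. Eq. 7 gives $\|m_{j:t}-m_{r:t}\|\le5H^2\theta$. Time $1$ is a reset. Summing over consecutive resets shows that the last reset time $r\le t$ satisfies
$$\|m_{t+1}-m_{r:t}\|\le5TH^2\theta.\tag{11}$$

*Filtering along a run.* Fix a reset time $r$. Put $z_r=z_{r+1}=1$, and $z_{j+1}=c_jz_j$ for $j>r$. While these numbers are positive, Eq. 5 solves Eq. 4 with $\omega_j=1/z_j$ for $j\le t$ and $\omega_{t+1}=0$.

To verify this, write $\|y\|_M^2=y^\top My$. Completing squares gives
$$\min_y\Big\{\|y-\hat m_j\|^2_{S_j^{-1}}+\|\Lambda_jy\|^2+\|y'-\hat B_jy\|^2\Big\}=\text{const}+\|y'-v_j\|^2_{(I+\hat B_jU_jS_j\hat B_j^\top)^{-1}}.$$
Take $y=b_j/z_j$ and $y'=b_{j+1}/z_j$. When $c_j>0$, the last term equals $\|b_{j+1}/z_{j+1}-\hat m_{j+1}\|^2_{S_{j+1}^{-1}}$. By induction, the minimizer ends at $b_{t+1}=z_tv_t$ for $t>r$. For $t=r$, it ends at $\hat F_r^0(x_r)$.

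We now show by induction along the run that $z_j/p_{r:j-1}\in[1/2,2]$. This holds for $j=r$. Assume it for $r\le j\le t$.

By (E3), the first block of $\operatorname{res}(b^*)$ has norm at most $H\lambda$. By Lemmas A.3 and A.6, the blocks at each later $j$ have total norm at most
$$(1+\beta_j)\|\Lambda_jb_j^*\|/z_j\le2H\theta.$$
Hence $J\le2TH\theta$. Lemma A.4 with (E1), (E3) and (E4) gives
$$\|b_{t+1}-p_{r:t}m_{r:t}\|\le(H\lambda+4T^2H^3\theta)\,p_{r:t}\le5T^2H^3\theta\,p_{r:t}.$$
The factor on the right is $\epsilon/6$. By Eq. 7, $z_{t+1}=\mathbf e^\top b_{t+1}$ lies in the required range. In particular, $c_t>0$ when $t>r$, and the induction continues. Eq. 7 also gives
$$\|\hat m_{t+1}-m_{r:t}\|\le25T^2H^3\theta.$$
With Eq. 11, every typical trajectory has $\|\hat m_{t+1}-m_{t+1}\|\le30T^2H^3\theta=\epsilon$ for all $t\le T$. This proves Theorem 4.1. ∎

## B. Proof of Theorem 4.3

For a large absolute constant $C$, set
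$$\gamma=\Big(\frac{\epsilon^2}{Cd\kappa}\Big)^2,\quad N'=6d\log_2\frac1\gamma,\quad E=\Big\lceil\frac{40N'}\epsilon\Big\rceil,\quad W=\Big\lceil\frac{25k\log(K/\gamma)}\epsilon\Big\rceil.$$
Let $n$ be the sample budget of each run of Algorithm 1, and let $\ell=\lfloor T/(EW)\rfloor$.

Write $y_i$ for block $i$ and $M_i$ for the true predictive state at its start. Given $y_{<i}$, the future has law $P_{M_i}$. We also use $P_m$ for its restriction to one block.

The set $\mathcal K=\{\Phi\pi:\pi\text{ a prior}\}$ is convex. Put $\gamma'=\gamma/(8\kappa(n+1))$, and fix a $\gamma'$-net inside $\mathcal K$ of size at most $(3/\gamma')^d$. Let $Y_\tau$ be the net point nearest to the average of the $M_i$ over epoch $\tau$. Write $Y=(Y_1,\dots,Y_E)$, and let $\bar Y_\tau$ be the mean of $Y_1,\dots,Y_{\tau-1}$. These quantities are used only in the analysis.

**Step 1: A block predictor that works from every state.** Take an orthonormal basis $v_i$ of the range of $\Phi$. Let $\bar P$ be $\sum_i|P_{v_i}|$, normalized to a probability measure. By Eq. 6, $P_m\le K\bar P$ for all $m\in\mathcal K$. In particular, the mutual information between any past and its future is at most $\log K$.

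For $m\in\mathcal K$, put $\tilde P_m=(1-\gamma)P_m+\gamma\bar P$ and
$$g_j^m=\mathbb E_{\tilde P_m}[\phi(f_j)\mid x_{1:j-1}].$$
For every $m'\in\mathcal K$, we have $\mathrm{KL}(P_{m'}\|\tilde P_m)\le\log(K/\gamma)$. Apply the chain rule to the disjoint windows in each residue class modulo $k$, and then Pinsker's inequality. This gives
$$\sum_{j=2}^{W-k+1}\mathbb E_{P_{m'}}\big\|g_j^m-\mathbb E_{P_{m'}}[\phi(f_j)\mid x_{1:j-1}]\big\|^2\le2k\log(K/\gamma).\tag{12}$$

When $m'=m$, each summand is at most $8\gamma$. Indeed, the difference is at most twice the posterior weight of $\bar P$ in $\tilde P_m$, and that weight has $P_m$-mean at most $\gamma/(1-\gamma)$.

For a filter run on one block, define
$$\Delta_m=\frac1W\sum_{j=2}^{W-k+1}\|\hat m_j-g_j^m\|^2\in[0,4].$$
Suppose the training blocks and the test block are independent with law $P_m$. Theorem 4.1 then bounds the mean squared error at each position by $\gamma^2+8\gamma\le9\gamma$. Hence
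$$\mathbb E\Delta_m\le2(9\gamma+8\gamma)=34\gamma.\tag{13}$$

**Step 2: Few epochs are new.** Call epoch $\tau$ *new* if
$$Y_\tau^\top\Big(\gamma^2I+\sum_{\tau'<\tau}Y_{\tau'}Y_{\tau'}^\top\Big)^{-1}Y_\tau\ge1.$$
The first epoch is new, and by Eq. 8 at most $N'$ epochs are new.

For any other epoch, the decomposition in Eq. 9 gives $Y_\tau=\sum_{\tau'<\tau}c_{\tau'}Y_{\tau'}+v$, with $|c_{\tau'}|\le1$ and $\|v\|\le\gamma$. By Eq. 6, every function $\Delta$ with values in $[0,4]$ then satisfies
$$\int\Delta\,dP_{Y_\tau}\le E\int\Delta\,dP_{\bar Y_\tau}+16\kappa\gamma.\tag{14}$$

**Step 3: Sampled blocks are nearly independent given $Y$.** Fix $\tau\ge2$. Let $i_1,\dots,i_n$ be its training indices, and let $i_{n+1}$ be uniform in epoch $\tau$.

Consider an ideal experiment with the same law of $Y$. Given $Y$, it draws $n$ training blocks from $P_{\bar Y_\tau}$ and one test block from $P_{Y_\tau}$, all independently. We compare it with the actual law of $(Y,y_{i_1},\dots,y_{i_{n+1}})$.

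Fix $l\le n+1$ and condition on the indices $i_1,\dots,i_{l-1}$, which are independent of the trajectory. Let $A$ be the set they form, and put $\Xi=(Y,y_A)$. For $i\notin A$, the chain rule for mutual information gives
$$I(y_i;\Xi\mid y_{<i})=I(y_i;y_A\mid y_{<i})+I(y_i;Y\mid y_{<i},y_A).$$
The second terms sum to at most the entropy of $Y$. Over a gap of consecutive indices ending just before $a\in A$, the first terms sum to at most $I(y_{<a};y_{\ge a})\le\log K$. They vanish after the last element of $A$. Therefore
$$\sum_{i\notin A}I(y_i;\Xi\mid y_{<i})\le\mathcal I:=Ed\log(3/\gamma')+n\log K.$$

Pinsker's inequality, convexity and the linearity of $m\mapsto P_m$ give
$$\mathbb E\big\|\operatorname{Law}(y_i\mid\Xi)-P_{\mathbb E[M_i\mid\Xi]}\big\|_1\le\sqrt{2I(y_i;\Xi\mid y_{<i})}.$$
Average this over the range of $i_l$, which has at least $\ell$ elements, using the bound $2$ for $i\in A$. The average of the $M_i$ over that range is always within $\gamma'$ of $\bar Y_\tau$ if $l\le n$, and of $Y_\tau$ if $l=n+1$. So the conditional law of $y_{i_l}$ differs from its ideal law by at most
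$$\sqrt{2\mathcal I/\ell}+2n/\ell+4\kappa\gamma'$$
in expected $\|\cdot\|_1$. By convexity, the bound survives removing the conditioning on the indices.

Sum over $l$. The actual and ideal joint laws are within $\gamma$ in $\|\cdot\|_1$ once $\ell$ exceeds a polynomial in $n,\mathcal I,1/\gamma$. Choose $T_0$ to ensure this and $\ell\ge5/\epsilon$.

**Step 4: Summing the errors.** Whether an epoch is new depends only on $Y$. Eqs. 13 and 14 apply in the ideal experiment. By Step 3, the actual filter on a uniform block of epoch $\tau$ therefore satisfies
$$\mathbb E\big[\Delta_{\bar Y_\tau}\mathbf 1\{\tau\text{ is not new}\}\big]\le(34E+16\kappa+4)\gamma.$$
The state $\bar Y_\tau$ is determined before epoch $\tau$ begins. So Eq. 12 applies to each block of that epoch, conditionally on its past, with $m=\bar Y_\tau$ and $m'=M_i$.

The filter outputs $\mathbf e$ at $k$ positions of each block and at fewer than $EW$ final steps, with squared error at most $1$ each time. Using $\|\hat m-m\|^2\le2\|\hat m-g\|^2+2\|g-m\|^2$, and counting the first epoch among the new ones, we obtain
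$$\frac1T\sum_{t=1}^T\mathbb E\|\hat m_t-m_t\|^2\le2(34E+16\kappa+4)\gamma+\frac{8N'}E+\frac{4k\log(K/\gamma)+k}W+\frac1\ell.$$
The last three terms are each at most $\epsilon/5$. The first is $O(d\sqrt\gamma/\epsilon+\kappa\gamma)=O(\epsilon/C)$, so it is at most $\epsilon/5$ for large $C$. Algorithm 1 runs fewer than $E$ times, with parameters independent of $T$. This proves Theorem 4.3. ∎
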